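# Sharp convergence rates of finite element theta schemes for the viscous Burgers' equation with cubic boundary feedback and nonsmooth initial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piecewise linear finite element $\theta$-scheme, $\frac12<\theta\le1$, for the viscous Burgers' equation with cubic Neumann boundary feedback on the unit interval and the unit square. The mesh is quasi-uniform of size $h$, the time step $k$ is constant, and the scheme starts from the $L^2$ projection of the initial value. For smooth data, Singh and Kundu obtained the order $h^2+k$. We determine the worst $L^2$ error at a fixed positive time over a ball of initial data in $H^s$. For all small $h$ and $k$, it lies between two constant multiples of $(h+\sqrt k)^\sigma$. Here $\sigma=\frac12+3s$ for $0\le s<\frac12$ in one dimension, and $\sigma=\max\{\frac12+2s,\,3s\}$ for $0\le s<\frac23$ in two dimensions. Thus the order $h^2+k$ survives, up to an arbitrarily small loss in the exponent, exactly when $s\ge\frac12$ in one dimension and $s\ge\frac23$ in two. For $L^2$ data the order drops to $h^{1/2}+k^{1/4}$. The lower bound $h^\sigma$ also holds for every method that uses the initial value only through its $L^2$ projection onto the finite element space.

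## 1. Introduction.

Let $\Omega=(0,1)^d$ with $d\in\{1,2\}$, let $\Gamma=\partial\Omega$, and write $D=\mathbf 1\cdot\nabla$. We consider the closed loop system
$$
\begin{aligned}
w_t-\nu\Delta w+Df(w)&=0&&\text{in }\Omega\times(0,\infty),\\
\nu\,\partial_nw+g(w)&=0&&\text{on }\Gamma\times(0,\infty),\\
w(\cdot,0)&=w_0&&\text{in }\Omega,
\end{aligned}\tag{1.1}
$$
where $\nu>0$ and $f(w)=w_dw+\frac12w^2$. Here $w$ is the deviation of a solution of the viscous Burgers' equation from a constant state $w_d\ge0$. The control input is $-g(w)/\nu$. With positive constants $c_0,c_1,c_2$, the feedback law is
$$
g(w)=(c_i+w_d)w+\frac{2w^3}{9c_i}\ \text{ at }x=i\quad(d=1),\qquad
g(w)=2(c_2+w_d)w+\frac{2w^3}{9c_2}\quad(d=2).
$$

Cubic feedback laws of this kind go back to Krstic [8]. Kundu and Pani analysed the semidiscrete finite element method in one dimension [9] and in two dimensions [10]. Singh and Kundu [14] added a $\theta$-scheme in time and stated the $L^2$ error bound $O(h^2+(\theta-\frac12)k+k^2)$. These estimates assume $w_0\in H^3$, and the revised version of [14] uses $H^5$ to bound third time derivatives. The feedback, however, stabilizes every initial value in $L^2$. We ask how far the regularity assumption can be lowered.

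Earlier results for nonsmooth data suggest that it could be dropped at positive times. For the heat equation and $\theta>\frac12$, the order is $h^2+k$ for $L^2$ data [15]. For semilinear equations with a smooth, globally Lipschitz reaction term, the orders $h^2$ and $k$ persist up to logarithms and cannot in general be exceeded. This was shown by Johnson, Larsson, Thomée and Wahlbin [7] and by Crouzeix and Thomée [3]; see [4, 16] for data of intermediate regularity. For the two-dimensional Navier–Stokes equations with $L^2$ data, first order convergence was proved in [11], and second order convergence with graded time steps in [12]. We show that (1.1) behaves differently. We know of no earlier sharp estimate for nonsmooth data under a superlinear boundary condition.

Put
$$
p=\frac{d+2}{6},\qquad \sigma=\max\Big\{3s+1-\frac d2,\ 2s+\frac12\Big\}\quad\text{for }0\le s<p .\tag{1.2}
$$
Let $W^M$ be the approximation at time $T=Mk$ given by the scheme of [14], with $\frac12<\theta\le1$, started from the $L^2$ projection $P_hw_0$. On quasi-uniform meshes we prove the following.

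- For $0\le s<p$, all $R,T>0$ and all small $h$ and $k$, with no relation between them,
$$
c\,(h+\sqrt k)^{\sigma}\le\sup_{\|w_0\|_{H^s}\le R}\|w(T)-W^M\|_{L^2}\le C\,(h+\sqrt k)^{\sigma}\tag{1.3}
$$
(Theorems 3.1 and 4.1).
- For $s\ge p$, the upper bound holds with every exponent less than $2$ (Theorem 3.1).
- For $0\le s<p$, the lower bound also holds for the error in the control, integrated over $\Gamma\times(T,\infty)$ (Theorem 4.1).
- For $0\le s<p$, no method that depends only on $P_hw_0$ has a better order than $h^\sigma$ (Theorem 4.2).

The exponent has a simple heuristic explanation. A boundary layer of amplitude $a$, width $\lambda$ and length $L$ has $H^s$ norm about $a\lambda^{1/2-s}L^{1/2}$. If its mean is zero, diffusion destroys it in time $\lambda^2$. In that time the feedback removes a mass $a^3\lambda^2L$, provided $a^2\lambda\le1$. This change of mass persists, and a scheme that does not resolve $\lambda$ misses it. Maximizing over $a$ and $L$ gives $\lambda^\sigma$.

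The use of unresolved data that generate low frequencies is due to [7]. Our upper bound combines a linearized dual problem, as in [5], with elliptic reconstruction [13], a quasi-norm argument in the spirit of [1], and the $H^2$ estimate for monotone boundary conditions [2, 6]. For $d=2$ and $s<\frac12$ the cubic term is supercritical under scaling, and the proof relies on its sign.

We use the following notation and standard facts.

- The $L^2$ inner products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The norms of $L^2(\Omega)$, $H^\alpha(\Omega)$ and $L^q(\Gamma)$ are $\|\cdot\|$, $\|\cdot\|_\alpha$ and $|\cdot|_q$. For $d=1$, $\Gamma$ carries the counting measure. The tangential derivative is $\partial_\tau$, and
$$\Phi(v)=\|v\|_1^2+|v|_4^4 .$$
- **Exponents.** Unless stated otherwise, $0\le s<p$. Set $\kappa=2+s-\sigma$. There are two cases:
$$
\begin{array}{lll}
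\text{Case I }(d=1,\text{ or }d=2\text{ and }s\ge\frac12):&\sigma=2-3(p-s),&\kappa=3p-2s,\\[1mm]
\text{Case II }(d=2\text{ and }s<\frac12):&\sigma=\frac12+2s,&\kappa=\frac32-s.
\end{array}
$$
Always $\kappa>\frac12$ and $\kappa\ge1-2s$. Fix $\gamma$ with $\sigma<\gamma<\min\{2,s+\frac32\}$, and with $\gamma\le\frac74$ in Case II.
- **Constants.** The size $R$ of the data satisfies $0<R\le R_0$. Constants, including those in $\lesssim$, may depend on $\nu,w_d,c_i,\theta,s,\gamma,T,R_0$ and the quasi-uniformity of the mesh. They are uniform for $T$ in compact subsets of $(0,\infty)$. In Sections 2 and 3 they do not depend on $R$.
- **Gagliardo–Nirenberg and trace inequalities.** We have
$$
\|v\|_{L^4}+|v|_2\lesssim\|v\|^{1/2}\|v\|_1^{1/2},\qquad
|v|_3\lesssim\|v\|^{1-p}\|v\|_1^{p},\qquad
\|\nabla v\|_{L^4}^2\lesssim\|v\|_{L^\infty}\|v\|_2 .\tag{1.4}
$$
Also $\|v\|_{L^4}\lesssim\|v\|_{1/2}$. For $d=2$ and $2<q<\infty$, $|v|_q\lesssim\|v\|_{1-1/q}$.
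- **Neumann regularity** [6, Chapter 4]. Suppose $v\in H^1$, $\Delta v\in L^2$, and the Neumann datum $\partial_nv$ belongs to $H^{1/2}(\Gamma_j)$ on each side $\Gamma_j$. Then $v\in H^2$ and
$$
\|v\|_2\lesssim\|v-\Delta v\|+\sum_j\|\partial_nv\|_{H^{1/2}(\Gamma_j)} .\tag{1.5}
$$

Section 2 gives the scheme and its a priori bounds. Section 3 proves the upper bound and Section 4 the lower bounds. An inequality on the square is proved in the Appendix.

The weak form of (1.1) is $(w_t,\phi)+\mathcal A(w;\phi)=0$ for all $\phi\in H^1$, where
$$
\begin{aligned}
\mathcal A(v;\phi)&=\nu(\nabla v,\nabla\phi)+(Df(v),\phi)+\langle g(v),\phi\rangle\\
&=\nu(\nabla v,\nabla\phi)-(f(v),D\phi)+\langle G(v),\phi\rangle,\qquad G=g+(\mathbf 1\cdot n)f .
\end{aligned}
$$
Since $\mathbf 1\cdot n=\pm1$ and $\frac13|v|^3\le\frac{c_i}2v^2+\frac1{18c_i}v^4$, Friedrichs' inequality gives
$$
\mathcal A(v;v)\ge c\,\Phi(v).\tag{1.6}
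$$
Moreover, $G'(v)\ge c_i-|v|+\frac{2v^2}{3c_i}\ge\frac{c_i}2+\frac{v^2}{6c_i}$.

To a pair of functions $(u,v)$ we associate
$$
B=w_d+\frac{u+v}2,\qquad\beta=\frac{G(u)-G(v)}{u-v},\qquad
\mathcal L(y,\phi)=\nu(\nabla y,\nabla\phi)-(By,D\phi)+\langle\beta y,\phi\rangle .
$$
On each side, $\beta$ is a quadratic polynomial in $(u,v)$ comparable to $1+u^2+v^2$. We have $\mathcal A(u;\phi)-\mathcal A(v;\phi)=\mathcal L(u-v,\phi)$. By (1.4) and Young's inequality,
$$
\mathcal L(y,y)\ge c\|y\|_1^2+\tfrac12\langle\beta y,y\rangle-C\|B\|_{L^4}^4\|y\|^2 .\tag{1.7}
$$

Solutions are taken in $C([0,T];L^2)\cap L^2(0,T;H^1)$, with trace in $L^4(\Gamma\times(0,T))$. For such functions $\|B\|_{L^4}^4$ is integrable in time. Hence (1.7) and Gronwall's lemma give uniqueness. Applied to the positive part of a difference, they give the comparison principle. Existence is part of Lemma 2.4.

## 2. Finite Element Analysis.

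Let $S_h$ be the space of continuous piecewise linear functions on a quasi-uniform mesh of size $h$. For $0\le\alpha\le1$, the projection $P_h$ is bounded in $H^\alpha$, and $\|v-P_hv\|\lesssim h^\alpha\|v\|_\alpha$. The nodal interpolant $I_h$ is bounded in the maximum norm and in $W^{1,4}$. The error $\rho=v-I_hv$ satisfies
$$
\|\rho\|+h\|\rho\|_1+h^{1/2}|\rho|_2+h^{3/4}|\rho|_4+h^{3/2}\big(\|\nabla\rho\|_{L^4}+|\nabla\rho|_2\big)\lesssim h^2\|v\|_2 .
$$

### 2.1. Fully Discrete Scheme.

Fix $\theta\in(\frac12,1]$. Put $t_n=nk$, $\delta_t^+W^n=(W^{n+1}-W^n)/k$ and $V^n=\theta W^{n+1}+(1-\theta)W^n$. The scheme of [14] seeks $W^n\in S_h$ with
$$
(\delta_t^+W^n,\chi)+\mathcal A(V^n;\chi)=0\qquad\text{for all }\chi\in S_h,\ n\ge0 .\tag{2.1}
$$
Each step has a solution, by (1.6) and Brouwer's theorem. Our results hold for every solution, so uniqueness is not needed. Taking $\chi=V^n$ gives
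$$
\|W^N\|^2+c\sum_{n<N}\big(k\Phi(V^n)+k^2\|\delta_t^+W^n\|^2\big)\le\|W^0\|^2 .\tag{2.2}
$$

Set $F^n=-\delta_t^+W^n-Df(V^n)$. On $(t_n,t_{n+1}]$ define $V=V^n$ and $F=F^n$. On the same interval let $W$ be the linear function going from $W^n$ to $W^{n+1}$. For $n\ge1$, let $\tilde V$ be the linear function going from $V^{n-1}$ to $V^n$. Then
$$
\|V-W\|\le k\|W_t\|,\qquad \tilde V-V=(t-t_{n+1})\tilde V_t .
$$

### 2.2. An Auxiliary Elliptic Problem.

The constants in the next lemma do not depend on the size of $F$.

**Lemma 2.1.** *Let $F\in L^2$. Let $U\in H^1$ and $V\in S_h$ solve $\nu(\nabla v,\nabla\phi)+\langle g(v),\phi\rangle=(F,\phi)$ for all $\phi\in H^1$ and all $\phi\in S_h$, respectively. Then*
$$
\|U\|_2\lesssim\|F\|,\qquad\|\nabla V\|_{L^4}^2+|\nabla V|_2^2\lesssim\|V\|_1\|F\| .\tag{2.3}
$$
*The residual $\mathcal R(\phi)=\nu(\nabla V,\nabla\phi)+\langle g(V),\phi\rangle-(F,\phi)$ vanishes on $S_h$, and*
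$$
|\mathcal R(\phi)|\lesssim h\|F\|\Big(\|\phi\|_1+\big(\Phi(V)+h^2\|F\|^2\big)^{1/4}|\phi|_4\Big),\qquad\phi\in H^1 .\tag{2.4}
$$

*Proof.* Testing with $U$ gives $\|U\|_1\lesssim\|F\|$. Stampacchia's truncation argument shows that $U$ is bounded, so $U\in H^2$ by (1.5). For $d=1$ the first bound in (2.3) follows from the equation. For $d=2$, Lemma 5.1 gives
$$
\|\nabla^2U\|^2+\frac2\nu\langle g'(U)\partial_\tau U,\partial_\tau U\rangle\le\|\Delta U\|^2 .
$$
Hence $\|U\|_2+|U\partial_\tau U|_2\lesssim\|F\|$.

Put $e=U-V$, $m=|U|+|V|$ and $\rho=U-I_hU$. Galerkin orthogonality gives
$$
\nu\|\nabla e\|^2+\langle g(U)-g(V),e\rangle=\nu(\nabla e,\nabla\rho)+\langle g(U)-g(V),\rho\rangle .
$$
The quotient $(g(U)-g(V))/e$ is comparable to $1+m^2$. Since $|e|\le m\le2|U|+|e|$,
$$
m^2|e\rho|\le2|me|\,|U\rho|+|me|^{3/2}|\rho| .
$$
Young's inequality therefore yields
$$
\|e\|_1^2+|me|_2^2\lesssim\|\rho\|_1^2+|U\rho|_2^2+|\rho|_4^4 .
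$$
If $d=1$, then $\rho=0$ on $\Gamma$. If $d=2$, then on each boundary edge $E$ we have $|\rho|\le\operatorname{osc}_EU$, and so
$$
|U\rho|+\rho^2\lesssim\max_E|U|\operatorname{osc}_EU\lesssim\operatorname{osc}_E(U|U|)\lesssim h^{1/2}\|U\partial_\tau U\|_{L^2(E)} .
$$
In both dimensions we conclude that
$$
\|e\|_1+|me|_2\lesssim h\|F\| .\tag{2.5}
$$
Now $\mathcal R(\phi)=-\nu(\nabla e,\nabla\phi)-\langle g(U)-g(V),\phi\rangle$. Also $|m|_4\le2|V|_4+|me|_2^{1/2}$. Hölder's inequality gives (2.4).

If $h\|F\|\ge\|V\|_1$, the second bound in (2.3) is an inverse inequality. Otherwise $\|U\|_1\lesssim\|V\|_1$ by (2.5). Write $V=U-\rho+(V-I_hU)$, and use (1.4), the interpolation estimate and the inverse inequality on the three terms. This gives the bound $\|U\|_1\|U\|_2+h\|F\|^2\lesssim\|V\|_1\|F\|$. ∎

### 2.3. A Priori Bounds.

The exponent $\sigma$ enters through the following lemma.

**Lemma 2.2.** *Let $\|v_0\|_s\le R$ and $h\le\ell\le\sqrt T$. There is $\psi\in S_h$ with*
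$$
\|v_0-\psi\|\lesssim R\ell^s,\qquad\Phi(\psi)\lesssim R^2\ell^{2s-2}.
$$
*Moreover, if $\|v-v_0\|\lesssim R\ell^s$ and $\Phi(v)\le\Lambda R^2\ell^{2s-2}$ with $\Lambda\ge1$, then*
$$
\|v\|_{L^4}\lesssim\Lambda R\ell^{-\kappa/2},\qquad|v|_3^3\lesssim\Lambda R^2\ell^{\sigma-2} .\tag{2.6}
$$

*Proof.* Expand $v_0$ in a sine series if $s<\frac12$, and in a cosine series if $s\ge\frac12$. In these ranges the series characterize $H^s$. Keep the frequencies at most $1/\ell$ and apply $I_h$. The result $\psi$ satisfies $\|v_0-\psi\|\lesssim R\ell^s$ and $\|\psi\|_\alpha\lesssim R\ell^{s-\alpha}$ for $s\le\alpha\le1$.

If $s<\frac12$, then $\psi=0$ on $\Gamma$. If $s\ge\frac12$, then $d=2$, and the trace inequalities give
$$
|\psi|_3\lesssim R\ell^{s-p},\qquad|\psi|_4^4\lesssim R^4\ell^{4s-3}\lesssim R^2\ell^{2s-2}.
$$
This proves the first assertion.

Next, $\|v-\psi\|\lesssim R\ell^s$ and $\|v-\psi\|_1\lesssim\Lambda^{1/2}R\ell^{s-1}$. We apply (1.4) to $v-\psi$. First,
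$$
\|v\|_{L^4}\lesssim\Lambda^{1/4}R(1+\ell^{s-1/2})\lesssim\Lambda R\ell^{-\kappa/2}.
$$
In Case I we get $|v|_3\lesssim\Lambda^{p/2}R\ell^{s-p}$, and $3p\le2$. In Case II we use $\psi|_\Gamma=0$ to get
$$
|v|_3^3\le|v|_2|v|_4^2\lesssim\Lambda^{1/4}R\ell^{s-1/2}\cdot\Lambda^{1/2}R\ell^{s-1}.
$$
Both estimates imply (2.6). ∎

From now on, $\varepsilon$ is any number with $\varepsilon\ge h+\sqrt k$ and $40\varepsilon^2\le\min\{1,T\}$. We write $\ell=\sqrt t$. Let $t_*$ be the first time level with $t_*\ge8\varepsilon^2$, so that $t_*\le9\varepsilon^2<T/4$.

**Lemma 2.3.** *Let $\|W^0\|_s\le R$. For $\varepsilon^2\le t\le T$,*
$$
\sup_{t'\le t}\big(\|W(t')-W^0\|+\|V(t')-W^0\|\big)\lesssim R\ell^s,\qquad\int_0^t\Phi(V)\,dt'\lesssim R^2\ell^{2s}.\tag{2.7}
$$
*For $t_*<t\le T$ and $v\in\{V,\tilde V\}$,*
$$
\begin{gathered}
\Phi(v)\lesssim R^2\ell^{2s-2},\qquad\|\nabla v\|_{L^4}+|\nabla v|_2\lesssim R\ell^{s-3/2},\\
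\|v\|_{L^4}\lesssim R\ell^{-\kappa/2},\qquad|v|_3^3\lesssim R^2\ell^{\sigma-2},
\end{gathered}\tag{2.8}
$$
*and*
$$
\|W_t\|+\|\tilde V_t\|+\|F\|\lesssim R\ell^{s-2},\qquad\int_t^T\|\tilde V_t\|_1^2\,dt'\lesssim R^2\ell^{2s-4}.\tag{2.9}
$$

*Proof.* The functional $\Psi(v)=\frac\nu2\|\nabla v\|^2+\int_\Gamma\int_0^vg$ is convex and comparable to $\Phi(v)$. Put
$$
\omega_n=\|\delta_t^+W^n\|,\qquad E_n=\Psi(V^n)+\tfrac\theta2k\omega_n^2,\qquad b_n=1+\|V^n\|_{L^4}^4 .
$$
By (2.2) and (1.4), $\|V^n\|\lesssim1$, $b_n\lesssim1+\Phi(V^n)$ and $\sum_{n<M}kb_n\lesssim1$.

*Step 1.* Let $\psi\in S_h$ with $\|\psi\|\lesssim1$. Then
$$
|\mathcal A(V^n;\psi)|\lesssim\|V^n\|_1\|\psi\|_1+\|V^n\|_1^{3/2}\|\psi\|_1^{1/2}+|V^n|_4^3|\psi|_4 .
$$
Take $\chi=V^n-\psi$ in (2.1). By (1.6) and Young's inequality,
$$
\|W^{n+1}-\psi\|^2+ckE_n\le\|W^n-\psi\|^2+Ck\Phi(\psi).\tag{2.10}
$$
Choose $\psi$ from Lemma 2.2 with $v_0=W^0$, and sum over $n$. This gives (2.7), and also
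$$
\sum_{t_n\le t}kE_n\lesssim R^2t^s,\qquad\varepsilon^2\le t\le T.\tag{2.11}
$$
Next choose $\psi=V^{n-1}$ in (2.10). Since $W^n-V^{n-1}=(1-\theta)k\,\delta_t^+W^{n-1}$, we obtain $E_n\lesssim E_{n-1}$.

*Step 2.* Lemma 2.1 applies to $V^n$ and $F^n$, so
$$
\|Df(V^n)\|\lesssim b_n^{1/4}\|V^n\|_1^{1/2}\big(\omega_n+\|Df(V^n)\|\big)^{1/2}.
$$
Hence, for every $\vartheta>0$,
$$
\|Df(V^n)\|\le\vartheta\omega_n+C_\vartheta b_n^{1/2}\|V^n\|_1 .\tag{2.12}
$$
Let $y^n=(V^n-V^{n-1})/k=\theta\delta_t^+W^n+(1-\theta)\delta_t^+W^{n-1}$. Then
$$
(\delta_t^+W^n,y^n)\ge\tfrac\theta2(\omega_n^2-\omega_{n-1}^2)+(\theta-\tfrac12)(\omega_n^2+\omega_{n-1}^2).
$$
Take $\chi=ky^n$ in (2.1). The convexity of $\Psi$ and (2.12), with $\vartheta$ small, give
$$
E_n-E_{n-1}+ck\omega_n^2\lesssim kb_nE_n\lesssim kb_nE_{n-1}.
$$
The right side is explicit, so the discrete Gronwall lemma needs no restriction on $k$. It gives $E_n+\sum_{j=i+1}^nk\omega_j^2\lesssim E_i$ for $i\le n<M$. Averaging over $i$ and using (2.11), we find
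$$
E_n+\sum_{j=n}^{M-1}k\omega_j^2\lesssim R^2t_n^{s-1},\qquad b_n\lesssim t_n^{-1}\qquad(\varepsilon^2\le t_n<T).\tag{2.13}
$$

*Step 3.* Subtract steps $j$ and $j-1$ of (2.1), and take $\chi=y^j$. By (1.7),
$$
\omega_j^2-\omega_{j-1}^2+ck\|y^j\|_1^2\lesssim k(b_j+b_{j-1})(\omega_j^2+\omega_{j-1}^2).
$$
Let $t_n\ge t_*$. By (2.13) there is $i$ with $t_n/4\le t_i\le t_n/2$ and $\omega_i^2\lesssim R^2t_n^{s-2}$. Sum over $j>i$ and use (2.13) again:
$$
\max_{i\le j<M}\omega_j^2+\sum_{i<j<M}k\|y^j\|_1^2\lesssim R^2t_n^{s-2}.
$$
By (2.12), also $\|F^j\|^2\lesssim R^2t_n^{s-2}$ for $j\ge i$. This proves (2.9). The bounds (2.8) follow from (2.13), (2.3) and (2.6), applied to $V^n$ and $V^{n-1}$. ∎

**Lemma 2.4.** *Let $\|w_0\|_s\le R$. Then (1.1) has a solution, and $w(t)\in H^2$ for $t>0$. The bounds (2.7)–(2.9) hold for almost all $t\in(0,T)$ with $w$ in place of $W,V,\tilde V$, with $w_0$ in place of $W^0$, and with $F=-w_t-Df(w)$.*

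*Proof.* Take $W^0=P_hw_0$ and $\varepsilon=h+\sqrt k\to0$. By (2.1), (2.2) and the $H^1$ stability of $P_h$, $W_t$ is bounded in $L^{4/3}(0,T;(H^1)')$. For each $t'>0$, $\tilde V$ is bounded in $H^1(t',T;H^1)$, and on $(t',T)$ the differences $V-\tilde V$ and $V-W$ tend to zero. The usual compactness argument gives a subsequence converging to a solution of (1.1).

The bounds pass to the limit by lower semicontinuity, except for the second bound in (2.8). That bound follows from (1.4), because $\|w\|_2\lesssim\|F\|$ by Lemma 2.1. ∎

## 3. Error Analysis.

In Lemmas 3.1 and 3.2 we assume $\|w_0\|_s\le R$ and $\|W^0\|_s\le R$. No relation between $w_0$ and $W^0$ is required there; this freedom is used in Section 4. Put $e=w-W$ and
$$
Y(t)=\ell^{-1/2}+R\ell^{-\kappa},\qquad Y_*=Y(\varepsilon^2),\qquad\mathcal E=R^2\varepsilon^\sigma+\varepsilon^\gamma .
$$
Since $R\ell^{s+2}Y=R\ell^{s+3/2}+R^2\ell^\sigma$, we have
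$$
\varepsilon^2+R\varepsilon^{s+2}Y_*\lesssim\mathcal E .\tag{3.1}
$$

Let $B,\beta,\mathcal L$ belong to the pair $(w,\tilde V)$. For $\|z_T\|\le1$, let $z$ solve the backward problem
$$
(z_t,\phi)=\mathcal L(\phi,z)\quad\text{for all }\phi\in H^1,\ t_*<t<T,\qquad z(T)=z_T .\tag{3.2}
$$
Its strong form is $-z_t-\nu\Delta z-B\,Dz=0$, with $\nu\partial_nz+\beta z=0$ on $\Gamma$.

Put $m=1+|w|+|\tilde V|$ and $X=|w_t|+|\tilde V_t|$. Then $\beta$ is comparable to $m^2$, and
$$
|B_t|\le X,\qquad|\beta_t|\lesssim mX,\qquad\|B\|_{L^4}^2\lesssim Y,\qquad\int_{t_*}^T\|B\|_{L^4}^4\,dt\lesssim1 .
$$
Let $J=(t,2t)\cap(t_*,T)$ with $t\ge t_*$. For $1\le\alpha\le2$, (2.9), (1.4) and Hölder's inequality give
$$
\int_J\big(\|X\|_{L^4}+|X|_2\big)^\alpha\lesssim\ell^2\big(R\ell^{s-5/2}\big)^\alpha,\qquad
\int_J|X|_3^\alpha\lesssim\ell^2\big(R\ell^{s-p-2}\big)^\alpha .\tag{3.3}
$$

**Lemma 3.1.** *There is $T_1\in(T/4,T/2)$ such that*
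$$
\sup_{[T_1,T]}\|z\|^2+\int_{T_1}^T\Big(\|z\|_1^2+(T-t)\big(\|z_t\|^2+\|z\|_2^2\big)\Big)dt\lesssim1,\tag{3.4}
$$
*and*
$$
\|z\|_{L^\infty}\lesssim1,\qquad\|z_t\|+\|z\|_2\lesssim Y\qquad\text{on }[t_*,T_1].\tag{3.5}
$$

*Proof. Step 1: late times.* On $(T/4,T)$, the functions $w$ and $\tilde V$ are bounded in $W^{1,4}$, and $|\beta_t|_2$ is bounded in $L^2(T/4,T)$. Taking $\phi=z$ bounds $\sup\|z\|^2+\int\|z\|_1^2$. Next take $\phi=(T-t)z_t$, and use $|\langle\beta_tz,z\rangle|\lesssim|\beta_t|_2\|z\|_1^2$ and Gronwall's lemma. This bounds $\int(T-t)\|z_t\|^2$. By (1.5), $\|z\|_2\lesssim\|z_t\|+\|z\|_1$. Thus (3.4) holds on all of $(T/4,T)$.

We can therefore choose $T_1$ with $\|z_t(T_1)\|+\|z(T_1)\|_2\lesssim1$. Since $\beta\ge0$, the maximum principle gives $\|z\|_{L^\infty}\lesssim1$ on $[t_*,T_1]$. In particular, $\|\nabla z\|_{L^4}^2\lesssim\|z\|_2$ there.

*Step 2: the time derivative.* On $[t_*,T_1]$ the coefficients have the same regularity as in Step 1, with bounds depending on $\varepsilon$. Difference quotients in time then show that $y=z_t$ belongs to $C([t_*,T_1];L^2)\cap L^2(t_*,T_1;H^1)$. Hence
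$$
K=1+\sup_{[t_*,T_1]}\frac{\|y\|+\|z\|_2}{Y}
$$
is finite. Differentiate (3.2), take $\phi=y$, and use (1.7):
$$
-\frac d{dt}\|y\|^2+c\|y\|_1^2+c|my|_2^2\lesssim\|B\|_{L^4}^4\|y\|^2+\|X\|_{L^4}\|z\|_2^{1/2}\|y\|+\langle mX,|y|\rangle .
$$
We estimate the last two terms on $J\cap(t_*,T_1)$ by (3.3). The first of them contributes at most $CR\ell^{s-1/2}(KY)^{3/2}\lesssim K^{3/2}Y^2$.

For the boundary term in Case II, use $\langle mX,|y|\rangle\le\vartheta|my|_2^2+C_\vartheta|X|_2^2$. The first part is absorbed on the left. The second contributes at most $CR^2\ell^{2s-3}\lesssim Y^2$.

In Case I, (2.8) gives $|m|_3\lesssim\ell^{s-p}$. Therefore
$$
\langle mX,|y|\rangle\le C\ell^{s-p}|X|_3\|y\|^{1-p}\|y\|_1^p
\le\vartheta\|y\|_1^2+C_\vartheta\big(\ell^{s-p}|X|_3\|y\|^{1-p}\big)^{2/(2-p)} .
$$
The last term contributes at most
$$
C\big(R\ell^{2s-3p}\big)^{2/(2-p)}(KY)^{2(1-p)/(2-p)}\lesssim KY^2 .
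$$

Since $Y$ is a sum of negative powers of $t$, we have $\sum_{j\ge0}Y(2^jt)^2\lesssim Y(t)^2$. Sum over the dyadic intervals and apply Gronwall's lemma. This gives $\|y\|\lesssim K^{3/4}Y$.

*Step 3: second derivatives.* The equation yields
$$
\|\Delta z\|\lesssim\|y\|+\|B\|_{L^4}\|z\|_2^{1/2}\lesssim K^{3/4}Y .
$$
For $d=1$ this bounds $\|z\|_2$. For $d=2$, put $X'=|\partial_\tau w|+|\partial_\tau\tilde V|$, so that $|X'|_2\lesssim R\ell^{s-3/2}$. Lemma 5.1 and the bound on $\|z\|_{L^\infty}$ give
$$
\|\nabla^2z\|^2+c|m\,\partial_\tau z|_2^2\le\|\Delta z\|^2+C\langle mX',|\partial_\tau z|\rangle .
$$
In Case II, Young's inequality reduces the last term to $C|X'|_2^2\lesssim Y^2$.

In Case I, let $t\le t'\le\min\{2t,T_1\}$. Then $z(t)-z(t')$ has $L^2$ norm $O(\ell^2KY)$ and $H^2$ norm $O(KY)$. By interpolation its $H^{11/6}$ norm is $O(\ell^{1/6}KY)$. Summing over the dyadic times up to $T_1$ gives $|\partial_\tau z|_6\lesssim\|z\|_{11/6}\lesssim\ell^{1/6}KY$. Hence
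$$
\langle mX',|\partial_\tau z|\rangle\le|m|_3|X'|_2|\partial_\tau z|_6\lesssim R\ell^{2s-2}KY\le KY^2 .
$$

In every case $\|z\|_2\lesssim K^{3/4}Y$. Thus $K\lesssim K^{3/4}$, which proves (3.5). ∎

The next lemma reduces the final error to a functional of the error at $t_*$.

**Lemma 3.2.** *There is $\zeta\in H^2$ with*
$$
\|\zeta\|_{L^\infty}\lesssim1,\qquad\|\zeta\|_2\lesssim Y_*,\qquad|\partial_n\zeta|_{3/2}^{3/2}\lesssim\varepsilon^{-2}\mathcal E,\tag{3.6}
$$
*such that $\|e(T)\|\le|(e(t_*),\zeta)|+C\mathcal E$.*

*Proof.* Choose $z_T$ with $(e(T),z_T)=\|e(T)\|$, and put $\zeta=z(t_*)$. Then (3.6) follows from (3.5), (2.8) and $|\partial_n\zeta|\lesssim m^2$.

Let $B',\beta',\mathcal L'$ belong to the pair $(\tilde V,V)$, and put $\rho=\tilde V-V$. The residual of Lemma 2.1 is $\mathcal R(\phi)=(W_t,\phi)+\mathcal A(V;\phi)$. Hence
$$
(e_t,z)=-\mathcal L(w-\tilde V,z)-\mathcal L'(\rho,z)-\mathcal R(z).
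$$
Using (3.2) with $\phi=w-V$, we obtain
$$
\frac d{dt}(e,z)=(V-W,z_t)+\Big[\big((B'-B)\rho,Dz\big)+\big\langle(\beta-\beta')\rho,z\big\rangle\Big]-\mathcal R(z)=:I_1+I_2+I_3 .
$$

*The interval $(t_*,T_1)$.* By (2.8), (2.9) and (3.5), $I_1$ and the volume part of $I_2$ are $O(kR\ell^{s-2}Y)$. The boundary part of $I_2$ is at most $Ck\langle1+w^2+\tilde V^2+V^2,X\rangle$. For $v\in\{w,\tilde V,V\}$ we bound $\langle v^2,X\rangle$ by $|v|_3^2|X|_3$ in Case I and by $|v|_4^2|X|_2$ in Case II. By (2.8) and (3.3), the integral of the boundary part over $J\cap(t_*,T_1)$ is then at most
$$
Ck\ell^2\big(R\ell^{s-5/2}+R^2\ell^{\sigma-4}\big)=CkR\ell^sY .
$$

Since $\mathcal R(z)=\mathcal R(z-I_hz)$ and $h\le\ell$, (2.4) gives
$$
|I_3|\lesssim hR\ell^{s-2}\Big(hY+(R\ell^{s-1})^{1/2}|z-I_hz|_4\Big).
$$
The last term in the bracket vanishes if $d=1$. If $d=2$ and $s\ge\frac12$, it is at most $C\ell^{-1/4}h^{5/4}Y\lesssim hY$. In Case II we use
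$$
R\ell^{s-1}\le\ell^{1/2}Y,\qquad|z-I_hz|_4^2\lesssim\|z\|_{L^\infty}|z-I_hz|_2\lesssim h^{3/2}Y .
$$
The term is then at most $Ch^{3/4}\ell^{1/4}Y$.

By the choice of $\gamma$, these estimates give
$$
\int_{J\cap(t_*,T_1)}\big(|I_1|+|I_2|+|I_3|\big)\lesssim\Big(\frac\varepsilon\ell\Big)^\gamma R\ell^{s+2}Y=\varepsilon^\gamma\big(R\ell^{s+3/2-\gamma}+R^2\ell^{\sigma-\gamma}\big).
$$
Because $\sigma<\gamma<s+\frac32$, the sum over $t=2^jt_*<T_1$ is $O(\mathcal E)$.

*The interval $(T_1,T)$.* Here all coefficients are bounded, and
$$
|I_1|\lesssim k\|z_t\|,\qquad|I_2|\lesssim k\|\tilde V_t\|_1\|z\|_1,\qquad|I_3|\lesssim\min\{h^2\|z\|_2,\,h\|z\|_1\}.
$$
By (3.4), the integral over $(T_1,T-\varepsilon^2)$ is $O(\varepsilon^2|\log\varepsilon|^{1/2})$. On $(T-\varepsilon^2,T)$, the terms $I_2$ and $I_3$ contribute $O(\varepsilon^2)$.

On this last interval write $I_1=-\mathcal L(\rho,z)+(\tilde V-W,z_t)$. The first part is bounded like $I_2$. Integrate the second part by parts in time. Since $\|\tilde V-W\|\lesssim k$ and $\|\tilde V_t-W_t\|\lesssim1$, it contributes $O(\varepsilon^2)$. As $\gamma<2$, all these contributions are $O(\mathcal E)$. ∎

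It remains to treat the initial interval, on which the scheme does not resolve the solution.

**Lemma 3.3.** *Let $w$ and $W$ be any solutions of (1.1) and (2.1). Let $t^\sharp\le10\varepsilon^2$ be a time level, and let $\zeta$ satisfy (3.6). Suppose that, for some $v_0$ with $\|v_0\|_s\le R$,*
$$
\|W(t^\sharp)-v_0\|+\sup_{t\le t^\sharp}\big(\|w-v_0\|+\|V-v_0\|\big)\lesssim R\varepsilon^s,\qquad
\int_0^{t^\sharp}\big(\Phi(w)+\Phi(V)\big)dt\lesssim R^2\varepsilon^{2s}.
$$
*Then $|(e(t^\sharp),\zeta)-(e(0),I_h\zeta)|\lesssim\mathcal E$.*

*Proof.* For $v\in\{w,V\}$, apply (2.6) with $\ell=\varepsilon$ and $\Lambda=1+\Phi(v)/(R^2\varepsilon^{2s-2})$. Since $\int_0^{t^\sharp}\Lambda\,dt\lesssim\varepsilon^2$,
$$
\int_0^{t^\sharp}\big(1+\|v\|_{L^4}\big)dt\lesssim\varepsilon^2Y_*^{1/2},\qquad\int_0^{t^\sharp}\big(1+|v|_3^3\big)dt\lesssim\mathcal E .\tag{3.7}
$$
Put $\chi=I_h\zeta$ and $y=w-V$. The two equations give
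$$
(e(t^\sharp),\zeta)-(e(0),\chi)=(e(t^\sharp),\zeta-\chi)-\int_0^{t^\sharp}\big(\mathcal A(w;\chi)-\mathcal A(V;\chi)\big)dt .
$$
The first term on the right is $O(R\varepsilon^sh^2Y_*)$. The integrand equals
$$
\nu(\nabla y,\nabla(\chi-\zeta))-\nu(y,\Delta\zeta)-(f(w)-f(V),D\chi)+\nu\langle y,\partial_n\zeta\rangle+\langle G(w)-G(V),\chi\rangle .
$$
We have $\int_0^{t^\sharp}\|y\|_1\,dt\lesssim R\varepsilon^{s+1}$, $\|y\|\lesssim R\varepsilon^s$ and $\|\nabla\chi\|_{L^4}\lesssim Y_*^{1/2}$. With (3.7), each of the three volume terms therefore has integral $O(R\varepsilon^{s+2}Y_*)$.

By Young's inequality, the two boundary terms are at most
$$
C\big(1+|w|_3^3+|V|_3^3+|\partial_n\zeta|_{3/2}^{3/2}\big).
$$
The result follows from (3.1), (3.6) and (3.7). ∎

**Theorem 3.1.** *Let $\frac12<\theta\le1$, $T=Mk$ and $W^0=P_hw_0$, and let the mesh be quasi-uniform. If $0\le s<p$ and $\|w_0\|_s\le R\le R_0$, then every solution of (2.1) satisfies*
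$$
\|w(T)-W^M\|\le C\Big(R^2(h+\sqrt k)^\sigma+(h+\sqrt k)^\gamma\Big).
$$
*If $s\ge p$ and $\|w_0\|_s\le R_0$, then $\|w(T)-W^M\|\le C_{\sigma'}(h+\sqrt k)^{\sigma'}$ for every $\sigma'<2$.*

*Proof.* Take $\varepsilon=h+\sqrt k$. If $\varepsilon$ is not small, the claim follows from the boundedness of $\|w\|$ and $\|W\|$. Otherwise enlarge $R$ by a fixed factor, so that $\|W^0\|_s\le R$. Apply Lemma 3.2, and then Lemma 3.3 with $t^\sharp=t_*$ and $v_0=w_0$. The hypotheses of the latter follow from (2.7), Lemma 2.4 and $\|w_0-W^0\|\lesssim Rh^s$. Finally, $(e(0),I_h\zeta)=0$.

For the second statement, apply the first with a Sobolev index slightly below $p$, and note that $\sigma\to2$ as $s\uparrow p$. ∎

## 4. Lower Bounds.

We construct data for which the exact solution acquires a mass of order $\lambda^\sigma$, while the discrete solution becomes much smaller than $\lambda^\sigma$. The factor $R^2$ in $\mathcal E$ is what gives the second property.

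### 4.1. The Initial Data.

For small $\lambda>0$ and a constant $\eta\in(0,1]$, choose an amplitude $a$ and a length $L$ as follows.

| | $d=1$ | $d=2,\ s<\frac12$ | $d=2,\ s\ge\frac12$ |
|---|---|---|---|
| $a$ | $\eta\lambda^{s-1/2}$ | $\eta\lambda^{-1/2}$ | $\eta\lambda^{s-1}$ |
| $L$ | $1$ | $\lambda^{2s}$ | $\lambda$ |

In each case $\lambda\le L\le1$, $a\to\infty$ as $\lambda\to0$, and
$$
a^2\lambda\le1,\qquad a^2\lambda L=\eta^2\lambda^{2s},\qquad a^3\lambda^2L=\eta^3\lambda^\sigma .\tag{4.1}
$$
Put $r=t+\lambda^2$, and define
$$
u(x,t)=a\Big(\frac{\lambda^2}r\Big)^{3/2}\Big(1-\frac{x_1^2}{2\nu r}\Big)e^{-x_1^2/(4\nu r)}\,\varphi,\qquad
\varphi=\frac L{\sqrt{t+L^2}}\exp\Big(-\frac{(x_2-\frac12)^2}{4\nu(t+L^2)}\Big).
$$
For $d=1$ we take $\varphi=1$. Then $u_t=\nu\Delta u$. On the side $x_1=0$ we have $u>0$ and $\partial_nu=0$.

Let $w_0=u(\cdot,0)$. By (4.1), $\|w_0\|\lesssim\eta\lambda^s$ and $\|w_0\|_1\lesssim\eta\lambda^{s-1}$, so $\|w_0\|_s\lesssim\eta$. Given the radius $R$ in (1.3), fix $\eta$ so that $\|w_0\|_s\le R$ for all $\lambda$. Constants may now depend on $\eta$.

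We have $w_0=\partial_1^2Q$, where $Q=-2\nu a\lambda^2e^{-x_1^2/(4\nu\lambda^2)}\varphi|_{t=0}$. This function satisfies
$$
\|\partial_1Q\|\lesssim\lambda^{1+s},\qquad\|Q\|\lesssim\lambda^{2+s},\qquad\int_{\{x_1=0\}}|Q|^3\lesssim\lambda^{\sigma+4}.
$$
Also, $\partial_1Q=0$ at $x_1=0$, and both $Q$ and $\partial_1Q$ are $O(e^{-c/\lambda^2})$ at $x_1=1$. Integrating by parts once or twice gives
$$
|(w_0,\phi)|\lesssim\lambda^{1+s}\|\phi\|_1,\qquad
|(w_0,\phi)|\lesssim\lambda^{2+s}\|\phi\|_2+\lambda^{(\sigma+4)/3}|\partial_n\phi|_{3/2}.\tag{4.2}
$$

### 4.2. The Exact Solution.

**Lemma 4.1.** *For small $\lambda$, we have $|w|\le1+Ca(\lambda^2/r)^{3/8}$ on $\overline\Omega\times[0,T]$.*

*Proof.* Try $\bar w=1+A(t)E$, where $E=\exp(-3x_1^2/(16\nu r))$. Direct calculation and Young's inequality give
$$
\bar w_t-\nu\Delta\bar w=AE\Big(\frac{A'}A+\frac3{8r}+\frac{3x_1^2}{64\nu r^2}\Big),\qquad
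|Df(\pm\bar w)|\le AE\Big(\frac{3x_1^2}{64\nu r^2}+C_0(1+A^2)\Big).
$$
Choose $C_1$ so that $|w_0|\le C_1aE(\cdot,0)$. Let
$$
A=C_1a(\lambda^2/r)^{3/8}e^{j(t)},\qquad j'=C_0(1+A^2),\qquad j(0)=0 .
$$
Since $\int_0^Ta^2(\lambda^2/r)^{3/4}dt\lesssim\lambda^{1/2}$, a continuity argument gives $j\le C_0T+1$ on $[0,T]$ for small $\lambda$.

We have $\partial_n\bar w=0$ except at $x_1=1$, where $|\partial_n\bar w|\lesssim a\lambda^{3/4}\le\lambda^{1/4}$. Since $g(\bar w)\ge g(1)>0$, it follows that $\nu\partial_n\bar w+g(\bar w)\ge0$ for small $\lambda$. Thus $\bar w$ is a supersolution. As $g$ is odd, $-\bar w$ is a subsolution. The comparison principle finishes the proof. ∎

**Lemma 4.2.** *For small $\lambda$, we have $(w(T),1)\le-c\lambda^\sigma$.*

*Proof.* Let $B,\beta,\mathcal L$ now belong to the pair $(u,w)$. Let $z$ solve $(z_t,\phi)=\mathcal L(\phi,z)$ on $(0,T)$, with $z(T)=1$. Since $u(0)=w(0)$,
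$$
(u(T)-w(T),1)=\int_0^T\Big((Df(u),z)+\langle\nu\partial_nu+g(u),z\rangle\Big)dt .\tag{4.3}
$$

We first show that $c\le z\le1$. The upper bound is the maximum principle. For the lower bound, put $b=1+a^2(\lambda^2/r)^{3/4}$. By Lemma 4.1 and (4.1),
$$
\beta\lesssim b,\qquad B^2\lesssim b,\qquad b\lesssim r^{-1/2},\qquad\int_0^Tb\,r^{-1/2}dt\lesssim1 .
$$
The function
$$
P_0=b\sqrt r\,\sum_{i=1}^d\big(e^{-x_i/\sqrt r}+e^{-(1-x_i)/\sqrt r}\big)
$$
satisfies $0\le P_0\lesssim1$, $\partial_nP_0\gtrsim b$ and $|\partial_tP_0|+|\Delta P_0|+|B||\nabla P_0|\lesssim b\,r^{-1/2}$.

Set $P=C_2P_0+C_3\int_t^Tb\,r^{-1/2}dt'$ and $\underline z=e^{-P}$. Choose first $C_2$ and then $C_3$ large. Then $\underline z(T)\le1$, and
$$
\nu\partial_n\underline z+\beta\underline z=\underline z\,(\beta-\nu\partial_nP)\le0,
$$
$$
-\underline z_t-\nu\Delta\underline z-B\,D\underline z=\underline z\,\big(P_t+\nu\Delta P-\nu|\nabla P|^2+B\,DP\big)\le0 .
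$$
Hence $z\ge\underline z\ge c$.

Now consider the terms in (4.3). On the side $x_1=0$ the integrand is $g(u)z\ge0$. There $u\gtrsim a$ for $t\le\lambda^2$ and, if $d=2$, $|x_2-\frac12|\le L/2$. This side therefore contributes at least $ca^3\lambda^2L$.

The formula for $u$ gives $\|u\|_{L^\infty}\lesssim a$ and $\|\nabla u\|_{L^1}\lesssim aL(\lambda^2/r)^{3/2}$. So the volume term is $O(a^2\lambda^2L)$.

On the remaining sides, the integral of $|u|+|\partial_nu|$ is $O(a\lambda^3L/r)$. For $d=2$ this uses $\int_0^1\varphi\,dx_2\lesssim L$, and $\varphi+|\partial_2\varphi|\lesssim L$ at $x_2\in\{0,1\}$. Since $|g(u)|\lesssim a^2|u|$, these sides contribute $O(a^3\lambda^3L|\log\lambda|)$. Finally, $(u(T),1)=O(a\lambda^3L)$.

Because $a\to\infty$, the last three quantities are $o(a^3\lambda^2L)$. The claim follows from (4.1). ∎

### 4.3. The Discrete Solution.

Let $\varepsilon_0=h+\sqrt k$ and $\lambda=\mu\varepsilon_0$, where $0<\mu\le\frac12$. Let $W^0=P_hw_0$.

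**Lemma 4.3.** *There is $C$ independent of $\mu$ such that, for $\varepsilon_0$ small enough in terms of $\mu$,*
$$
\|W^M\|\le C|\log\mu|\,\big(\mu^2\varepsilon_0^\sigma+\varepsilon_0^\gamma\big).
$$
*If $k\le h^2$, then also $\|W^0\|_s\le C\mu$.*

*Proof.* Put $\xi=-(1-\theta)/\theta\in(-1,0]$. Choose an integer $1\le n_0\lesssim|\log\mu|$ with $|\xi|^{n_0}\le\mu$. We claim that
$$
\sup_{n\ge0}\|V^n\|^2+\sup_{n\ge n_0}\|W^n\|^2+\sum_{n\ge0}k\Phi(V^n)\lesssim\mu^2\lambda^{2s},\qquad\|W^{n_0}\|_s\lesssim\mu .\tag{4.4}
$$

Suppose first that $k\le h^2$, so that $\lambda\le2\mu h$. By (4.2) and the inverse inequality,
$$
\|W^0\|^2=(w_0,W^0)\lesssim\lambda^{1+s}h^{-1}\|W^0\| .
$$
Thus $\|W^0\|\lesssim\mu\lambda^s$. Now (2.2) and the inverse inequality give (4.4), and also $\|W^0\|_s\lesssim\mu$.

Suppose next that $k>h^2$, so that $\lambda\le2\mu\sqrt k$. Put $Z^n=W^n-\xi^nW^0$, with $\xi^0=1$. Then $Z^0=0$, $\theta Z^{n+1}+(1-\theta)Z^n=V^n$, and
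$$
(\delta_t^+Z^n,\chi)+\mathcal A(V^n;\chi)=\frac{\xi^n}{\theta k}(w_0,\chi),\qquad\chi\in S_h .
$$
Take $\chi=V^n$ and sum. By (1.6), (4.2) and Young's inequality,
$$
\sup_n\|Z^n\|^2+\sum_nk\Phi(V^n)\lesssim\frac{\lambda^{2+2s}}k\sum_n\xi^{2n}\lesssim\mu^2\lambda^{2s}.
$$
The recursion $Z^{n+1}=\xi Z^n+V^n/\theta$ gives $\|Z^n\|_1\lesssim\mu\lambda^sk^{-1/2}$. Interpolation yields $\|Z^n\|_s\lesssim\mu$. Since $\|W^0\|\lesssim\lambda^s$ and $\|W^0\|_s\lesssim1$, (4.4) follows.

Now let $\varepsilon=\sqrt{n_0}\,\varepsilon_0$. Apply Lemma 3.2 to the exact solution $0$ and to the scheme restarted from $W^{n_0}$. The final time is $T-t_{n_0}\in[T/2,T]$, and by (4.4) the size of the data is $R=C\mu$. We obtain $\zeta$ satisfying (3.6) and
$$
\|W^M\|\le|(W(t^\sharp),\zeta)|+C\mathcal E,\qquad t^\sharp=t_{n_0}+t_*\le10\varepsilon^2,
$$
where $\mathcal E$ is comparable to $\mu^2\varepsilon^\sigma+\varepsilon^\gamma$. By (4.4), Lemma 3.3 applies on the original interval $(0,t^\sharp)$, with exact solution $0$ and $v_0=0$. Hence
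$$
\|W^M\|\lesssim\mathcal E+|(w_0,I_h\zeta)| .
$$
Use the first bound in (4.2) for $I_h\zeta-\zeta$, and the second for $\zeta$. Since $\lambda\le\mu\varepsilon$,
$$
|(w_0,I_h\zeta)|\lesssim\mu\varepsilon^{s+2}Y_*+\big(\mu^4\varepsilon^\sigma\big)^{1/3}\mathcal E^{2/3}\lesssim\mathcal E .
$$
Finally, $\mathcal E\lesssim n_0(\mu^2\varepsilon_0^\sigma+\varepsilon_0^\gamma)$, because $\sigma<\gamma<2$. ∎

### 4.4. Sharpness of the Error Estimate.

**Theorem 4.1.** *Let $0\le s<p$, $\frac12<\theta\le1$ and $R,T>0$. There is $c>0$ with the following property. For every quasi-uniform mesh and every $k=T/M$ with $h+\sqrt k$ small enough, there is $w_0\in C^\infty(\overline\Omega)$ with $\|w_0\|_s\le R$ such that every solution of (2.1) with $W^0=P_hw_0$ satisfies*
$$
\|w(T)-W^M\|\ge|(w(T)-W^M,1)|\ge c\,(h+\sqrt k)^\sigma .
$$
*For the same $w_0$, the exact control $-g(w)/\nu$ and the discrete control $-g(V)/\nu$ satisfy*
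$$
\frac1\nu\int_T^\infty|g(w)-g(V)|_1\,dt\ge c\,(h+\sqrt k)^\sigma .
$$

*Proof.* Lemmas 4.2 and 4.3 give
$$
|(w(T)-W^M,1)|\ge\varepsilon_0^\sigma\Big(c\mu^\sigma-C\mu^2|\log\mu|-C|\log\mu|\,\varepsilon_0^{\gamma-\sigma}\Big).
$$
Since $\sigma<2$ and $\sigma<\gamma$, the first assertion follows by fixing $\mu$ small and then taking $\varepsilon_0$ small.

Testing both equations with $1$ gives $\frac d{dt}(e,1)=-\langle G(w)-G(V),1\rangle$. By (1.6) and (2.2), $e(t)\to0$ in $L^2$ as $t\to\infty$. Also $0<G'\lesssim g'$, so $|G(w)-G(V)|\lesssim|g(w)-g(V)|$. Integration over $(T,\infty)$ proves the second assertion. ∎

Theorems 3.1 and 4.1 together prove (1.3). The spatial lower bound does not depend on the scheme.

**Theorem 4.2.** *Let $0\le s<p$ and $R,T>0$. There is $c>0$ such that, for every quasi-uniform mesh with $h$ small enough and every map $\mathcal M:S_h\to L^2(\Omega)$,*
$$
\sup_{\|w_0\|_s\le R}\|w(T)-\mathcal M(P_hw_0)\|\ge c\,h^\sigma .
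$$

*Proof.* As an auxiliary device, use (2.1) with $\theta=1$ and some $k=T/M\le h^2$. Let $w_0$ be as above, and let $\hat w$ solve (1.1) with initial value $P_hw_0$. By Lemma 4.3, $\|P_hw_0\|_s\le C\mu\le R$ for small $\mu$. Theorem 3.1 and Lemma 4.3 give
$$
\|\hat w(T)\|\le\|\hat w(T)-W^M\|+\|W^M\|\lesssim|\log\mu|\big(\mu^2\varepsilon_0^\sigma+\varepsilon_0^\gamma\big).
$$
Choose $\mu$ and $\varepsilon_0$ as in the previous proof. Lemma 4.2 then yields $\|w(T)-\hat w(T)\|\ge ch^\sigma$. The two initial values have the same projection. Hence $\mathcal M$ has error at least $ch^\sigma/2$ for one of them. ∎

**Remark 4.1.** Theorem 4.2 covers the semidiscrete method, the Crank–Nicolson scheme and variable time steps, whenever they start from $P_hw_0$. The upper bound is proved only for $\theta>\frac12$ and a fixed final time. For $s\ge p$ we do not decide whether the arbitrarily small loss in Theorem 3.1 can be removed. The data in Theorem 4.1 depend on $h$ and $k$.

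## 5. Appendix.

The following inequality is a version for the square of the classical estimate on convex domains; compare [6, Chapter 3].

**Lemma 5.1.** *Let $d=2$ and $v\in H^2(\Omega)$. Suppose that $N=\partial_nv$ belongs to $H^1$ on each side. Suppose also that at each corner the two one-sided values $N^\pm$ satisfy $N^+N^-\ge0$. Then*
$$
\|\nabla^2v\|^2\le\|\Delta v\|^2+2\langle\partial_\tau N,\partial_\tau v\rangle,
$$
*where $\partial_\tau N$ is taken side by side.*

The corner condition holds for $N=-g(U)/\nu$ and for $N=-\beta z/\nu$. Indeed, both one-sided values have the sign of $-U$ or $-z$, respectively.

*Proof.* For smooth $v$, Stokes' theorem gives
$$
\|\Delta v\|^2-\|\nabla^2v\|^2=2\int_\Omega(v_{11}v_{22}-v_{12}^2)\,dx=2\oint_\Gamma v_1\,dv_2 ,
$$
where subscripts denote partial derivatives. Integrating by parts on the two vertical sides, we obtain
$$
\|\Delta v\|^2-\|\nabla^2v\|^2=-2\langle\partial_\tau N,\partial_\tau v\rangle+2\sum_{\text{corners}}N^+N^- .\tag{5.1}
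$$
It suffices to extend (5.1) to the stated class.

On each side, approximate $N$ in $H^1$ by a smooth function $\hat N$ that is constant near the endpoints. Let $\hat v$ solve $\hat v-\Delta\hat v=v-\Delta v$ with $\partial_n\hat v=\hat N$. By (1.5), $\hat v\to v$ in $H^2$ as $\hat N\to N$. So it is enough to prove (5.1) for $\hat v$.

Take a smooth function $\varrho$ on $[0,1]$ with $\varrho'(0)=-1$ that vanishes near $1$. Extend $\hat N|_{\Gamma_j}$ constantly in the normal direction, multiply it by $\varrho(\operatorname{dist}(x,\Gamma_j))$, and sum over the sides. The result $v^\circ$ is smooth and satisfies $\partial_nv^\circ=\hat N$.

The function $\hat v-v^\circ$ lies in $H^2$ and has zero Neumann data, so its cosine series converges in $H^2$. Thus $\hat v$ is an $H^2$ limit of smooth functions with normal derivative $\hat N$, and (5.1) passes to the limit. ∎
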